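# Computing Hölder Riemannian distances in optimal deterministic time, with an application to density based metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a density based distance means minimizing a Riemannian length over all paths. We determine the deterministic cost of computing Riemannian distances for every fixed dimension $d\ge2$ and smoothness $s>0$. Consider uniformly elliptic metrics on $\mathbb R^d$ with bounded Hölder norm of order $s$. With $O(\epsilon^{-d/s})$ real arithmetic operations and metric evaluations, we build a table that gives the distance from one source to any point of a fixed cube within $\epsilon$, in logarithmic average query time. We assume nothing about conjugate points or uniqueness of shortest paths. Once the bounds defining the class exceed a constant, every deterministic algorithm needs $\Omega(\epsilon^{-d/s})$ evaluations, even for conformal metrics and one pair of points. As an application, take $n$ samples from a compactly supported Hölder density, a smooth weight function bounded above and below, and a suitable kernel estimator. With high probability, we obtain the plug-in distances from one point to the whole sample within $n^{-s/d}$ in time $O(n\log^d n)$.

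## 1. Introduction

Semi-supervised classification, clustering and interpolation often rest on the idea that travel through well populated regions should be cheap. A density based distance (DBD) charges a path $g(f(x))$ per unit length, where $f$ is the data density and $g$ is decreasing. To use such a distance we must estimate $f$ and then solve a continuous shortest path problem.

Sajama and Orlitsky (2005) separated the errors made in these two steps. They computed distances in a neighborhood graph on the $n$ sample points. The graph has roughly $n^{3/2}$ edges and guarantees an error of roughly $n^{-1/(2d)}$. Smoothness of the density helps estimation but does not improve this guarantee, so computation becomes the weaker step. They asked for more accurate and efficient constructions.

Graph approximations have since been sharpened (Arias-Castro & Le Gouic, 2019). Taupin (2026) obtains error $(\log n/n)^{1/d}$ in time $O(n^2)$ for Lipschitz conformal factors, and allows any domain of positive reach. On a grid of $N$ points, fast marching takes time $O(N\log N)$ (Tsitsiklis, 1995; Sethian, 1999). It is a first order method, and the classical guarantee for monotone schemes with Lipschitz data is the square root of the mesh (Crandall & Lions, 1984). These bounds call for at least $\epsilon^{-d}$ operations however smooth the metric is, and about $\epsilon^{-2d}$ when it is Lipschitz. Multilevel methods do better under assumptions on the set of nearly optimal paths (Akian et al., 2024). There are also high order solvers (Potter & Cameron, 2020; Flad et al., 2021), but we know of no proof that they keep their order uniformly where shortest paths meet or focus.

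We show that $O(N)$ operations give error $O(N^{-s/d})$, for every $s>0$ and every uniformly elliptic metric in a Hölder ball of order $s$ (Theorem 1). The cost is thus $\epsilon^{-d}$ for Lipschitz metrics, $\epsilon^{-d/2}$ for metrics with Lipschitz gradient, and so on. For large enough Hölder balls, no deterministic algorithm does better (Theorem 2). We also show that a graph of near-linear size on a uniform sample, with any weights, cannot approximate all pairwise distances beyond first order (Theorem 3). Theorem 4 applies our algorithm to DBD metrics. The algorithm treats one source at a time in $\mathbb R^d$ without obstacles. It uses exact real arithmetic, and its constants grow rapidly with $d$.

The main difficulty is the range $s<2$. There, geodesics of the smoothed metric can separate exponentially over short distances, so we cannot afford to follow them all. We advance a front in long steps and let each point continue only in a narrow beam. When two beams cross at an appreciable angle, a local test proves that one of them is unnecessary. The surviving beams have bounded overlap, which gives linear time.

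Several ingredients are borrowed. Propagating fronts along rays is the wavefront construction of seismology (Vinje et al., 1993). The fact that shortest paths do not cross is used for pruning on polyhedral surfaces and in the plane (Mitchell et al., 1987; Sun & Reif, 2006). Our Lemma 4 is a form of the crossing lemma of Mather (1991). For $s>2$ we combine high order integration of rays (see Kacewicz, 1987) with a Ritz minimization. The proof of Theorem 2 places the usual bump function argument (Novak, 1988) inside Maxwell's fish-eye lens.

## 2. Problem setup and definitions

Fix $d\ge2$, $s>0$ and $B\ge 2$. Put $s_0=\lceil s\rceil-1$. A function has $C^s$ norm at most $B$ if its partial derivatives of order at most $s_0$ are bounded by $B$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $B$. Let $\mathcal M(s,B)$ be the set of symmetric matrix fields $G$ on $\mathbb R^d$ with the following properties.

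[AG1] The eigenvalues of $G(x)$ lie in $[1/B,B]$ for all $x$.

[AG2] Each entry of $G$ has $C^s$ norm at most $B$.

The length of a Lipschitz path $\sigma$ is

$$\operatorname{len}(\sigma)=\int L(\sigma,\sigma')\,dt,\qquad L(x,\theta)=\sqrt{\theta^{\top}G(x)\theta}.$$

We place the source at the origin and write $u(x)$ for the least length of a path from $0$ to $x$. This is the viscosity solution of the eikonal equation $\nabla u^\top G^{-1}\nabla u=1$ with a point source. The metric is *conformal* if $G=a^2I$ for a scalar function $a$. The DBD metric is the case $a=g\circ f$.

Arithmetic on real numbers, square roots, comparisons, array accesses and evaluations of $G$ at a point each cost one operation. So does rounding, which we use only for indices. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,s,B$.

**Definition 1.** Let $\gamma:[0,1]\to\mathbb R^d$ be a geodesic of length $\ell$. A Lipschitz path $\sigma$ is *$\delta$-close* to $\gamma$ if $\sigma(0)=\gamma(0)$ and $|\sigma-\gamma|+|\sigma'-\gamma'|\le\delta\ell$ almost everywhere.

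## 3. Computing Riemannian distances

We first treat targets in the shell $A=\{x:1/2\le|x|_\infty\le1\}$. Fix a sufficiently small mesh $h$ that is a power of two. Grid points and cubes refer to $h\mathbb Z^d$. Our aim is error $O(h^s)$ in time $O(h^{-d})$. The following lemma lets us compute lengths more accurately than paths.

**Lemma 1 (Length of a path near a geodesic).** *Suppose a metric satisfies [AG1], and its derivatives of order $j=1,2$ are $O(r^{-j})$. Let $\gamma$ be a geodesic of length $\ell=O(r)$, and let $\sigma$ be $\delta$-close to it, with $\delta\le c$. Then*

$$\operatorname{len}(\sigma)=\ell+\xi\cdot(\sigma(1)-\gamma(1))+O(\delta^2\ell),\qquad \xi=\partial_\theta L(\gamma(1),\gamma'(1)).$$

*Proof.* Expand $L$ about $(\gamma,\gamma')$. By the Euler–Lagrange equation, the linear part integrates to the displayed boundary term. The second derivatives $L_{\theta\theta}$, $L_{x\theta}$, $L_{xx}$ are $O(1/\ell)$, $O(1/r)$, $O(\ell/r^2)$. Each is $O(1/\ell)$, so the remainder is $O(\delta^2\ell)$. □

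**Rough metrics.** Suppose $s\le2$. Let $\beta$ be the centered tensor product B-spline of degree five, and set

$$H(x)=\sum_{z\in h\mathbb Z^d}G(z)\,\beta\big((x-z)/h\big).$$

This is a local convex combination, so $H$ satisfies [AG1], and $H$ and $\partial H$ can be evaluated in $O(1)$ operations. The formula reproduces affine functions. Subtracting the Taylor polynomial of $G$ of degree $s_0\le1$ at $x$ therefore gives

$$|H-G|\le Ch^s,\qquad |\partial H|\le C(1+h^{s-1}),\qquad |\partial^2H|\le Ch^{s-2}.$$

In particular, lengths for $G$ and $H$ agree up to a factor $1+O(h^s)$. Through Lemma 6, lengths, unit vectors and geodesics refer to $H$, and $\rho$ denotes its distance.

Let $r$ be a power of two within a factor two of $c_0h^{1-s/2}$, where $c_0$ is a small constant. Put

$$J=r/h,\qquad \eta=h^2/r=r/J^2.$$

Then $|\partial^jH|\le Cc_0r^{-j}$ for $j=1,2$, and $\rho(0,x)\ge3r$ on $A$. As $h\to0$ we have $J\to\infty$ and $\eta/r=O(h^s)$. We will take $O(1/r)$ steps of length about $r$ and lose $O(\eta)$ in each.

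**Lemma 2 (Geometry at scale $r$).** *If $c_0$ is small enough, the following hold.*

*(a) A geodesic of length at most $10r$ is the unique shortest path between its ends. Two unit speed geodesics leaving one point in directions $e,e'$ stay within $Cr|e-e'|$ of each other for time $10r$, with velocities within $C|e-e'|$.*

*(b) Where $r/8\le\rho(p,y)\le10r$, the function $\rho(p,\cdot)$ has Hessian $O(1/r)$. Its gradient is $H(y)e$, where $e$ is the unit tangent on arrival from $p$.*

*(c) Let $z$ lie on a shortest path from $p$ to $x$, at distance at least $r/4$ from both ends. If $|q-z|\le cr$, then*
$$\rho(p,q)+\rho(q,x)\le\rho(p,x)+C|q-z|^2/r.$$

*(d) Let shortest paths from $p$ to $z$ and from $z$ to $x$ have lengths at least $r/4$ and unit tangents $e,e'$ at $z$. Then*
$$\rho(p,z)+\rho(z,x)\ge\rho(p,x)+cr|e-e'|^2.$$

*Proof.* Rescale so that $r=1$. The Christoffel symbols and their first derivatives are then $O(c_0)$. Let $\gamma$ start at $p$ with velocity $\theta$ in a fixed large ball. By Gronwall's inequality, $\gamma(t)-p-t\theta$ and $\gamma'(t)-\theta$ have $\theta$-derivatives $O(c_0)$ for $t\le1$. So $\exp_p$ is a bi-Lipschitz $C^1$ embedding of that ball. Shortest paths exist and are geodesics, which gives (a). The gradient in (b) is the first variation formula, and the same estimates show that it is Lipschitz in $y$.

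In (c) and (d), the triangle inequality allows us to replace $p$ and $x$ by the points of the given paths at distance $r/4$ from $z$. The function $\phi(y)=\rho(p,y)+\rho(y,x)$ then has Hessian $O(1/r)$ within $cr$ of $z$. In (c) its gradient at $z$ vanishes. In (d) its gradient is $H(z)(e-e')$, so a step of length $cr|e-e'|$ against the gradient lowers $\phi$ by at least a constant times $r|e-e'|^2$. Since $\phi\ge\rho(p,x)$ everywhere, (d) follows. □

**Lemma 3 (Local computations).** *Each of the following takes $O(J)$ operations.*

*(a) Given the starting point and length $\ell\le5r$ of a geodesic, and its initial direction within $O(1/J)$, compute a polygon with $J$ edges that is $O(1/J)$-close to it. Also compute the length of the polygon up to each vertex within $O(\eta)$.*

*(b) Given $p,q$ with $\rho(p,q)\le5r$, compute a polygon from $p$ to $q$ with $J$ edges that is $O(1/J)$-close to the shortest path. Also compute an upper bound $w(p,q)$ on its length such that*
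$$\rho(p,q)\le w(p,q)\le\rho(p,q)+C_1\eta.$$

*Proof.* (a) Measure displacement and velocity in units of $\ell$. The geodesic equation on $[0,1]$ then has a bounded Lipschitz vector field in the relevant region. Euler's method with $J$ steps therefore has error $O(\ell/J)$ in position and velocity. The midpoint rule gives the length of each edge within $O((\ell/J)^3/r^2)$, and these errors sum to $O(\eta)$.

(b) Let $\ell=\rho(p,q)$, and let $\theta_*$ be the initial velocity of the shortest path. Write $E_i(\theta)$ for Euler's approximation to $\exp_p(\theta)$ with $2^i$ steps. Starting from $\theta_0=q-p$, iterate
$$\theta_{i+1}=\theta_i+q-E_i(\theta_i).$$
For small $c_0$ we have $|E_i(\theta)-p-\theta|\le|\theta|/4$, so $|\theta_i|\le2|q-p|$ throughout. Also $\exp_p(\theta)-p-\theta$ is $1/4$-Lipschitz. Hence
$$|\theta_{i+1}-\theta_*|\le\tfrac14|\theta_i-\theta_*|+C\ell2^{-i},$$
and so $|\theta_i-\theta_*|=O(\ell2^{-i})$. Stop when $2^i=J$, at total cost $O(J)$.

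Trace the polygon with this initial velocity, and add a correction linear in time so that it ends at $q$. By Lemma 1 its length is $\ell+O(\eta)$. Let $w$ be its midpoint rule length plus a sufficiently large multiple of $\eta$. □

We now describe the construction. It uses constants $D$, $K$, $K'$, chosen in that order, after which $h$ is taken small. Let $D=C_1+C_2$, where $C_2\eta$ bounds the error term of Lemma 2(c) for $|q-z|\le\sqrt d\,h$.

We build generations $P_0,P_1,\dots$ of *nodes*. A node is a grid point $p$ with a label $v(p)$. Generation $P_0$ consists of the origin with label zero. Every later node $p$ has a parent in the preceding generation. Its *ray* $\gamma_p$ is the unit speed geodesic that starts at $p$ and continues the shortest path from its parent. Lemma 3(b) gives the direction of this ray within $O(1/J)$. The origin has $O(J^{d-1})$ rays, whose directions form a $1/J$-net of all directions.

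For $0\le k<k_{\max}=\lceil2\sqrt{Bd}/r\rceil$, we obtain $P_{k+1}$ as follows.

1. For each $p\in P_k$, trace each of its rays for length $(k+1)r-v(p)$ by Lemma 3(a). Propose every grid point $q$ within $Kh$ of the computed endpoint, with parent $p$ and label $v(q)=v(p)+w(p,q)$. Among proposals at the same grid point, keep one with the smallest label.

2. The *trail* of a proposal is the set of cubes containing vertices of index between $2J/5$ and $3J/5$ on the polygon from its parent. Discard a proposal if its trail shares a cube with the trail of a node in $P_1,\dots,P_k$.

3. Two remaining proposals $q,q'$ *conflict* if their trails share a cube and $|q-q'|>K'h$. As long as there is a conflicting pair, with parents $p,p'$, discard $q$ if
$$v(p')+w(p',q)<v(q)-D\eta,\tag{1}$$
and discard $q'$ if the symmetric inequality holds.

The survivors form $P_{k+1}$. Step 1 aims afresh at the value $(k+1)r$, so labels do not drift. By Lemma 2(a), every proposal $q$ with parent $p\in P_k$ satisfies

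$$v(q)=(k+1)r+O(Kh),\qquad \rho(p,q)=r+O(Kh).\tag{2}$$

We take $h$ so small that both errors are below $r/100$ and $D\eta<r/4$.

Lemma 4 shows that step 3 terminates, and Lemma 5 bounds the total work. Lemma 6 shows that the discarded proposals are not needed.

**Lemma 4 (Conflicts can be resolved).** *If $K'$ is large enough, the test in step 3 discards at least one member of every conflicting pair.*

*Proof.* There are points $z$ and $z'$, on the shortest paths from $p$ to $q$ and from $p'$ to $q'$, with $|z-z'|=O(h)$. They cut these paths into parts of length between $0.39r$ and $0.61r$. In particular $\rho(p',q)$ and $\rho(p,q')$ are at most $2r$, so the test can be computed. If it discards neither proposal, then

$$v(p')+\rho(p',q)\ge v(q)-2D\eta,\qquad v(p)+\rho(p,q')\ge v(q')-2D\eta.\tag{3}$$

Lemma 2(c) gives

$$\rho(p',z)+\rho(z,q')\le\rho(p',q')+O(\eta).\tag{4}$$

Add the inequalities in (3), and use $w\ge\rho$ and then (4):

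$$\begin{aligned}\rho(p,q')+\rho(p',q)&\ge\rho(p,q)+\rho(p',q')-4D\eta\\&\ge[\rho(p,z)+\rho(z,q')]+[\rho(p',z)+\rho(z,q)]-O(\eta).\end{aligned}$$

The second bracket is at least $\rho(p',q)$. So the first exceeds $\rho(p,q')$ by $O(\eta)$. By Lemma 2(d), the directions from $z$ to $q$ and from $z$ to $q'$ differ by $O(\sqrt{\eta/r})=O(h/r)$.

Next we compare the distances from $z$. The first inequality in (3) and the bound (4) give, respectively,
$$v(p')+\rho(p',z)+\rho(z,q)\ge v(q)-2D\eta,$$
$$v(p')+\rho(p',z)+\rho(z,q')\le v(q')+O(\eta).$$
Subtracting and using (2) yields $\rho(z,q')-\rho(z,q)\le O(h)$. The symmetric argument at $z'$ bounds the opposite difference. Lemma 2(a) now gives $|q-q'|\le Ch$, where $C$ depends on $D$ and $K$ but not on $K'$. Any $K'>C$ gives a contradiction. □

**Lemma 5 (Size and running time).** *There are $O(h^{-d}/J)$ nodes in all generations together, and they can be computed in $O(h^{-d})$ operations.*

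*Proof.* A label is an upper bound on the distance from the origin, and labels are bounded by (2). So all trails lie in a fixed box of $O(h^{-d})$ cubes. Each trail has at least $cJ$ cubes, because it spans a distance $cr$ in steps of size $O(h)$.

By step 2, the nodes whose trails contain a given cube belong to one generation. By steps 1 and 3, they are distinct grid points within $K'h$ of one another. There are thus $O(1)$ of them, and double counting bounds the number of nodes.

The number of proposals is $O(h^{-d}/J+J^{d-1})$, which is $O(h^{-d}/J)$ since $r\le1$. With arrays indexed by the grid, steps 1 and 2 cost $O(J)$ per proposal.

For step 3, insert the proposals one at a time. For each cube, keep a list of the inserted, undiscarded proposals whose trails contain it. These are free of conflicts, so each list has bounded length. The conflicts of a new proposal are therefore found in $O(J)$ operations. Each test, with the resulting deletions from the lists, costs $O(J)$. By Lemma 4 we can charge it to a proposal that it discards. □

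Fix a target $x\in A$, which the construction does not know. Define

$$U_k=\min_{p\in P_k}\{v(p)+\rho(p,x)\}.$$

Then $U_0=\rho(0,x)$, and $U_{k+1}\ge U_k$ because $w\ge\rho$.

**Lemma 6 (Loss in one generation).**

*(a) Suppose $k\ge1$ and $U_k\le U_{k-1}+D\eta$. Let $p$ attain $U_k$, with $\rho(p,x)\ge r/4$. Then any shortest path from $p$ to $x$ starts in a direction within $C\sqrt D\,h/r$ of that of $\gamma_p$. Here $C$ does not depend on $K$ or $K'$.*

*(b) If $K$ is large enough, $k<k_{\max}$, and $U_j\ge(j+2)r$ for all $j\le k$, then $U_{k+1}\le U_k+D\eta$.*

*Proof.* (a) Let $p^-$ be the parent of $p$. Then
$$v(p^-)+\rho(p^-,p)+\rho(p,x)\le U_k\le v(p^-)+\rho(p^-,x)+D\eta,$$
and Lemma 2(d) applies.

(b) We use induction on $k$, so $U_{j+1}\le U_j+D\eta$ for all $j<k$. Let $p$ attain $U_k$. On a shortest path from $p$ to $x$, let $z$ be the point at distance $(k+1)r-v(p)$ from $p$. Then $\rho(z,x)=U_k-(k+1)r\ge r$.

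By part (a), or by the choice of the net when $k=0$, the point $z$ is within $C(1+\sqrt D)h$ of an endpoint computed in step 1. Choose $K$ so that the grid point $q$ nearest to $z$ is then always proposed. Lemmas 2(c) and 3(b) give

$$v(q)+\rho(q,x)\le U_k+D\eta.\tag{5}$$

This stays true if step 1 keeps a smaller label at $q$ from another parent. It remains to show that $q$ survives.

If (1) discarded $q$, then
$$U_k\le v(p')+\rho(p',q)+\rho(q,x)<v(q)+\rho(q,x)-D\eta,$$
contrary to (5).

Suppose step 2 discarded $q$ because of a node with parent $p'\in P_j$, where $j<k$. Travel from $p'$ to the shared cube, then to $q$, and then to $x$. The first two parts have total length at most $1.22r+O(h)$, so
$$U_j\le(j+1.3)r+\rho(q,x).$$
On the other hand, (2), (5) and the induction hypothesis give
$$(k+0.9)r+\rho(q,x)\le U_j+(k-j+1)D\eta.$$
Together these imply $k-j-0.4\le(k-j+1)/4$, which is false for $k-j\ge1$. Hence $q\in P_{k+1}$, and (5) proves the claim. □

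**Smooth metrics.** Suppose $s>2$. We now work with $G$ itself and need no pruning. Rays and their interpolants are accurate only to $O(h^{s-1})$. We recover the missing power of $h$ by minimizing length over families of paths with boundedly many parameters.

**Lemma 7 (Families of nearly shortest paths).** *There is a constant $T$ such that $O(h^{-d})$ operations suffice to construct $O(h^{1-d})$ families of paths $\sigma_\omega:[0,T]\to\mathbb R^d$ from the origin. The parameter $\omega$ ranges over a fixed polytope, and the following hold.*

*(a) In each family and on each interval $[jh,(j+1)h]$, the point $\sigma_\omega(t)$ is a known polynomial of bounded degree in $(\omega,t)$. Another such polynomial $\ell(\omega,t)$ gives $\operatorname{len}(\sigma_\omega|_{[0,t]})$ within $O(h^s)$.*

*(b) At every time, all paths in a family are within $O(h)$ of one geodesic, whose speed is bounded above and below.*

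*(c) For each $x\in A$, some path in some family has $\sigma_\omega(t)=x$ and $\operatorname{len}(\sigma_\omega|_{[0,t]})\le u(x)+O(h^s)$ for some $t$.*

*Proof.* We use tensor product Lagrange interpolation of degree $\lceil s\rceil$ on boxes with sides of order $h$. For a function of bounded $C^\alpha$ norm, with $1<\alpha\le s$, its error is $O(h^\alpha)$ and the error of its gradient is $O(h^{\alpha-1})$. Its weights sum to one and are bounded in absolute value by a constant $\Lambda$.

For $|\theta|_\infty=1$, let $\gamma_\theta$ be the geodesic from the origin with initial velocity $\theta$. Choose an integer $T$ such that each $x\in A$ is reached by a shortest path $\gamma_\theta$ at a time $t_*\in[c,T]$. Write the geodesic equation as $y'=F(y)$, with $y=(\gamma,\gamma')$. On the relevant bounded region $F$ has bounded $C^{s-1}$ norm, and $s-1>1$. By the standard theorem on dependence on initial data, $(\gamma_\theta(t),\gamma'_\theta(t))$ has bounded $C^{s-1}$ norm in $\theta$, uniformly for $t\le T$.

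We first compute one ray, in steps of length $h$. At each step, interpolating $G$ gives values of $F$ within $O(h^{s-1})$ on a box of side $Ch$ around the current state. Interpolating these values gives a polynomial vector field with the same accuracy. Perform $\lceil s\rceil$ Picard iterations with this field, starting from the constant path. Successive differences satisfy $\Delta_1=O(h)$ and $\Delta_{i+1}\le Ch\Delta_i+Ch^s$. So the result is a polynomial of bounded degree with $|y'-F(y)|=O(h^{s-1})$. By Gronwall's inequality, $O(1/h)$ operations give a continuous piecewise polynomial path whose position and derivative are within $O(h^{s-1})$ of those of $\gamma_\theta$.

Divide the faces of $\{|\theta|_\infty=1\}$ into cells of side $h$. For each cell, compute such paths $\sigma_1,\dots,\sigma_m$ at its $m=O(1)$ interpolation nodes. The family of the cell is

$$\sigma_\omega(t)=\sum_i\lambda_i\sigma_i(t)+ht\mu,\qquad \omega=(\lambda,\mu),\quad \sum_i\lambda_i=1,\quad|\lambda_i|\le\Lambda,\quad|\mu|_\infty\le1.$$

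Since $\sigma_i-\sigma_1$ and its derivative are $O(h)$, all members are within $O(h)$ of one geodesic in position and velocity. This proves (b).

During one time step, all pairs $(\sigma_\omega,\sigma_\omega')$ therefore lie in a box of side $O(h)$ on which the velocity is bounded away from zero. There $L$ has bounded $C^s$ norm. Replace $L$ by its interpolant, integrate exactly, and add the polynomial in $\omega$ accumulated during earlier steps. This costs $O(1)$ per step and proves (a).

For (c), let $x=\gamma_\theta(t_*)$ as above, and let $\lambda$ be the interpolation weights of $\theta$ in its cell. Then $\sum_i\lambda_i\sigma_i$ is within $O(h^{s-1})$ of $\gamma_\theta$ in position and velocity. Choose $\mu$ so that $\sigma_\omega(t_*)=x$. It has size $O(h^{s-2})$, which is admissible for small $h$. Lemma 1 with $r=1$ bounds the length by $u(x)+O(h^{2s-2})$, and $2s-2>s$. □

**Theorem 1 (Achievability).** *Fix $d\ge2$, $s>0$ and $B\ge2$. For $G\in\mathcal M(s,B)$ and $0<\epsilon<1/2$, a deterministic algorithm builds in $O(\epsilon^{-d/s})$ operations a table that returns, for any $x\in[-1,1]^d$, a number $\hat u(x)$ with*
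$$|\hat u(x)-u(x)|\le\epsilon.$$
*A query costs $O(\log(1/\epsilon))$ on average over uniform $x$, and $O(\epsilon^{-d/s})$ at worst. A further $O(\epsilon^{-1/s})$ operations produce a path from $0$ to $x$ of length at most $u(x)+\epsilon$.*

*Proof.* We first build a table for $A$ with error $O(h^s)$. It consists of $O(h^{-d})$ records, each filed under a cube.

*Case (a): $s\le2$.* For each node $p$ other than the root, trace its ray for length $3r$. Consider a vertex $y_i$ of the polygon with $i\ge J/4$. Let $\ell_i$ be the computed length up to $y_i$, and let $e_i$ be the unit direction of the preceding edge. Under every cube within $K''h$ of $y_i$, where $K''$ is a large constant, file the affine function

$$x\mapsto v(p)+\ell_i+H(y_i)e_i\cdot(x-y_i).\tag{6}$$

By Lemma 5 there are $O(h^{-d})$ records. To answer a query, return the smallest value at $x$ of the records of its cube.

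Let $t=3ri/J$, $z=\gamma_p(t)$ and $\xi=H(z)\gamma_p'(t)$. On the cubes in question, Lemmas 1 and 2(b) give
$$\ell_i=t+\xi\cdot(y_i-z)+O(\eta),\qquad\rho(p,x)=t+\xi\cdot(x-z)+O(\eta).$$
Also $H(y_i)e_i=\xi+O(h/r)$. So (6) equals $v(p)+\rho(p,x)+O(\eta)$, and the answer is at least $\rho(0,x)-O(\eta)$.

For the other direction, Lemma 6(b) gives $U_k\le U_0+kD\eta$ up to and including the first $k$ with $U_k<(k+2)r$. Such a $k\le k_{\max}$ exists, since $U_0\le\sqrt{Bd}$ and $D\eta<r/4$. It is positive, since $U_0\ge3r$. Let $p$ attain $U_k$. Because $U_k\ge U_{k-1}\ge(k+1)r$, we have $0.99r\le\rho(p,x)\le2.01r$.

By Lemmas 6(a) and 2(a), $x$ is within $O(h)$ of $\gamma_p(\rho(p,x))$. For large $K''$, its cube therefore holds a record of $p$. The answer is at most
$$U_k+O(\eta)\le\rho(0,x)+O(\eta/r)=u(x)+O(h^s).$$
To produce a path, join the polygons leading from the origin to the node of the best record, and connect that node to $x$ by Lemma 3(b). This costs $O(J/r)=O(1/h)$.

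*Case (b): $s>2$.* A record consists of the polynomials of Lemma 7 for one family and one time step. By Lemma 7(b), we can file it under $O(1)$ cubes that cover all its positions. For a query $x$, minimize $\ell(\omega,t)$ subject to $\sigma_\omega(t)=x$, over the records of its cube. The minimum is $u(x)+O(h^s)$ by Lemma 7(a) and (c).

Whether a record has a feasible point with $\ell(\omega,t)\le y$ is a first order statement over the reals of fixed size. By quantifier elimination (Tarski, 1951), it is decided by a fixed number of polynomial sign tests on $x$, $y$ and the stored coefficients. Bisection thus finds the minimum within $h^s$ at cost $O(\log(1/h))$ per record. Bisecting each coordinate of $(\omega,t)$ in turn gives a nearly shortest path that ends within $O(h^s)$ of $x$. We close the gap with a segment and list the $O(1/h)$ pieces.

A geodesic here has bounded acceleration, and its speed is bounded below. It therefore spends $O(1)$ time steps within $O(h)$ of a given cube. So a cube has $O(h^{1-d})$ records, and every query costs $O(h^{-d})$.

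*From the shell to the cube.* The metric $G(2^{-j}\,\cdot)$ belongs to $\mathcal M(s,B)$ for $j\ge0$, and its distance function is $2^ju(2^{-j}\,\cdot)$. So the shell $2^{-j}A$ needs a table for $A$ with tolerance $2^j\epsilon$. Once $2^{-j}\sqrt{Bd}\le\epsilon$, we can return zero and a straight segment. The costs of the earlier shells sum to
$$\sum_j O\big((2^j\epsilon)^{-d/s}\big)=O(\epsilon^{-d/s}).$$

Let $Q$ range over the cubes of all these tables, in the original coordinates, and let $m_Q$ be the number of records under $Q$. A query answered from $Q$ costs $O((1+m_Q)\log(1/\epsilon))$. Moreover,

$$\sum_Qm_Q=O(\epsilon^{-d/s}),\qquad\sum_Qm_Q\operatorname{vol}(Q)=\sum_jO(2^{-jd})=O(1).\tag{7}$$

This gives the average query time. □

## 4. Limits on computation

A single distance might seem to require looking only near one curve. However, a lens can make a whole region of curves equally short, and then the whole region must be inspected.

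**Theorem 2 (Lower bound on the cost).** *There is $B_0=B_0(d,s)$ such that the following holds for $B\ge B_0$ and small $\epsilon$. Let $x_*=(1,0,\dots,0)$. A deterministic algorithm that finds $u(x_*)$ within $\epsilon$ for every conformal metric in $\mathcal M(s,B)$ needs $\Omega(\epsilon^{-d/s})$ evaluations in the worst case. A randomized algorithm with success probability $2/3$ needs $\Omega(\epsilon^{-(d-1)/s})$.*

*Proof.* Let $W$ be the open ball with diameter $[0,x_*]$. The conformal factor $(1+4|y-x_*/2|^2)^{-1}$ defines the stereographic image of a round sphere, on which $0$ and $x_*$ are antipodal. Let $a_0$ be smooth, constant outside a bounded set, at least this factor everywhere, and equal to it on $W$. The circular arcs from $0$ to $x_*$ in $W$, together with the diameter, are all shortest paths for $a_0$. They foliate $W$ smoothly.

Suppose a deterministic algorithm makes at most $N\ge1$ evaluations on $a_0$. Divide a fixed small cube centered at $x_*/2$ into at least $2N$ cubes of side $h\asymp N^{-1/d}$. At least half of them have no evaluation point in their interior. In each of these, subtract from $a_0$ a translate of $ch^s\varphi(\cdot/h)$, where $\varphi\ge0$ is a fixed nonzero smooth function supported inside the unit cube. The resulting metric lies in $\mathcal M(s,B_0)$ for a suitable $B_0$, and the algorithm returns the same answer on it.

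The subtracted function has volume integral $\Omega(h^s)$. By Fubini's theorem in coordinates adapted to the foliation, its integral along some arc is $\Omega(h^s)$. The two distances therefore differ by $\Omega(N^{-s/d})$, and this difference must be at most $2\epsilon$.

For the randomized bound, the same coordinates give $M\asymp h^{1-d}$ disjoint tubes along the arcs, each of width $h$ and fixed length. Each supports a perturbation of bounded $C^s$ norm that lowers the distance by $\Omega(h^s)$. Choose $h\asymp\epsilon^{1/s}$ so that this exceeds $2\epsilon$. If $N\le M/10$, some tube is probed with probability at most $1/10$ on input $a_0$. Perturbing that tube changes the law of the answer by at most $1/10$ in total variation. So the algorithm cannot succeed with probability $2/3$ on both inputs. □

For $B\ge B_0$, Theorems 1 and 2 show that the deterministic complexity of one distance is $\Theta(\epsilon^{-d/s})$. Our construction depends on the source. The next result shows that, for $s>1$, no choice of edges and weights lets a single near-linear graph on the sample match its accuracy.

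**Theorem 3 (Limit for graphs on the sample).** *Draw $n$ independent uniform points from $[0,1]^d$. For large $n$, the following holds with probability at least $0.9$. If $1\le m\le n^{1/3}$, then for every graph on these points with at most $mn$ edges and nonnegative weights, some graph distance differs from the Euclidean distance by at least $c\,n^{-1/d}m^{-2/(d-1)}$.*

*Proof.* Let $\delta=cn^{-1/d}$ with $c$ small. By Markov's inequality, with probability at least $0.95$, half of the points have no other point within $\delta$. In any graph as above, one of these points, say $x$, has degree at most $4m$.

Suppose all errors are at most $\epsilon$. For another sample point $y$, let $z$ follow $x$ on a shortest graph path to $y$. Then $|x-z|+|z-y|\le|x-y|+3\epsilon$. If $\vartheta$ is the angle between $z-x$ and $y-x$, this gives $\delta(1-\cos\vartheta)\le3\epsilon$. So $4m$ circular cones of angle $O(\sqrt{\epsilon/\delta})$ cover the sample.

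Circular cones have finite VC dimension. With probability tending to one, every cone of that angle therefore contains $O\big(n(\epsilon/\delta)^{(d-1)/2}+\sqrt{n\log n}\big)$ sample points (Vapnik, 1998). Since $m\le n^{1/3}$, it follows that $(\epsilon/\delta)^{(d-1)/2}\ge c/m$. □

## 5. Computing DBD metrics from data

Let $X_1,\dots,X_n$ be independent samples from a density $f$. Write $\operatorname{dist}_f$ for the distance with conformal factor $g\circ f$. We assume the following.

[Af] $f$ has finite $C^s$ norm on $\mathbb R^d$ and is supported in $[-1/2,1/2]^d$.

[Ag] $g:\mathbb R\to[g_{\min},1]$, with $g_{\min}>0$, has bounded derivatives up to order $\lceil s\rceil$.

[Ak] The kernel $\psi:\mathbb R\to\mathbb R$ is compactly supported, polynomial on finitely many pieces, and $\lceil s\rceil+1$ times continuously differentiable. It has integral one, and its moments of orders $1,\dots,\lceil s\rceil$ vanish.

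Constants may now depend on these data. We use the estimator

$$\hat f(x)=\frac1{nb^d}\sum_{i=1}^n\prod_{j=1}^d\psi\Big(\frac{x_j-X_{ij}}b\Big),\qquad b=\Big(\frac{\log n}n\Big)^{1/(2s+d)}.$$

**Theorem 4 (Near-linear computation of plug-in distances).** *Assume [Af], [Ag] and [Ak]. With probability $1-O(1/n)$, the following holds for any source $x_0\in[-1/2,1/2]^d$. Starting from the raw sample, $O(n\log^dn)$ operations, including evaluations of $g$, produce numbers $\hat u_1,\dots,\hat u_n$ with*

$$\max_i|\hat u_i-\operatorname{dist}_{\hat f}(x_0,X_i)|\le n^{-s/d},\qquad\max_i|\hat u_i-\operatorname{dist}_f(x_0,X_i)|=O(b^s).$$

*Proof.* Apply Bernstein's inequality on a polynomially fine net. With probability $1-O(1/n)$,

$$\|\partial^\nu(\hat f-\mathbb E\hat f)\|_\infty\le C\sqrt{\frac{\log n}{nb^{d+2|\nu|}}}=Cb^{s-|\nu|}\qquad\text{for all }|\nu|\le\lceil s\rceil.$$

The bounds of orders $s_0$ and $s_0+1$ control the Hölder quotient at separations above and below $b$, respectively. So $\hat f-\mathbb E\hat f$ has bounded $C^s$ norm. The convolution $\mathbb E\hat f$ also has bounded $C^s$ norm, and it is within $O(b^s)$ of $f$. Hence $g(\hat f)^2I\in\mathcal M(s,B)$ for a fixed $B$, and $\operatorname{dist}_{\hat f}=(1+O(b^s))\operatorname{dist}_f$.

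Translate $x_0$ to the origin and apply Theorem 1 with $\epsilon=n^{-s/d}$. This gives both error bounds.

By [Ak], a value of $\hat f$ is a linear combination of boundedly many sums, each of a monomial over the sample points in an axis-parallel box. A range tree, built in time $O(n\log^dn)$, returns such a sum in time $O(\log^dn)$ (Bentley, 1980). Building the table therefore costs $O(n\log^dn)$.

By the relative VC inequality (Vapnik, 1998), with probability $1-O(1/n)$ every axis-parallel cube $Q$ contains $O(n\operatorname{vol}(Q)+\log n)$ sample points. By (7), the $n$ queries then cost $O(n\log^2n)$ in total. □

The computing error $n^{-s/d}$ is polynomially smaller than the bias bound $b^s$. The second bound in Theorem 4 uses only uniform convergence of $\hat f$, and we do not claim that it is statistically optimal. For nearest neighbor classification, we run the algorithm once from each labeled point. For interpolation, we use the paths supplied by Theorem 1.

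## 6. Conclusions and future work

In fixed dimension, over a sufficiently large Hölder ball of uniformly elliptic metrics, computing a Riemannian distance within $\epsilon$ has deterministic complexity $\Theta(\epsilon^{-d/s})$ in the real arithmetic model. The minimization over paths costs only a constant factor more than the evaluations that any deterministic method must make. The same work prepares the distances to all targets in a cube. Under the assumptions of Section 5, plug-in DBD distances from one source can be computed in near-linear time, with an error that improves with smoothness at every order.

Three questions remain open. The randomized complexity lies between $\epsilon^{-(d-1)/s}$ and $\epsilon^{-d/s}$, and we have not determined it. We do not know how much work can be shared among many sources. Finally, our constants are large, particularly for $s>2$, and we have not implemented the algorithm. The construction for $s\le2$ uses only Euler steps, shooting and array lookups, so it is the natural place to begin experiments.
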